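# Localizing AMG coarse spaces without losing approximation in energy norm: meshes versus expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Vassilevski modified aggregation-based coarse spaces with the weak approximation property (WAP) so that they approximate in energy norm. When the modified basis is kept local, their estimate contains a perturbation term that decays geometrically with the support radius. We ask whether another local basis, possibly a larger one, can do better. For aggregates of bounded size on quasi-uniform meshes, a slight enlargement of the coarse space removes the term at bounded radius. Our main result is that this fails on general graphs. For certain high contrast graph Laplacians on expanders of sufficiently large girth, the perturbation decays at most geometrically for every prolongation with at most a fixed multiple of the original number of columns. The entries of the prolongation and its condition number are unrestricted. Together with a smoothing construction, this shows that the worst-case radius needed for the diagonally scaled strong approximation property has order $\eta_w\log\kappa$. Here $\eta_w$ is a sufficiently large bound on the WAP constant and the aggregate radius, and $\kappa\ge C\eta_w^4$ bounds the scaled condition number.

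## 1. Introduction

A coarse space in algebraic multigrid (AMG) can serve two purposes. In a two-grid solver for a symmetric positive definite (SPD) system $Au=f$, it needs only the weak approximation property (WAP). As a reduced model it needs the strong approximation property (SAP), which bounds the energy error of the Galerkin solution by a norm of $f$. Building on the localized orthogonal decomposition of Målqvist and Peterseim [15], Hu and Vassilevski [11] showed how to pass from the first property to the second. Their exact construction is global. Its local version uses a polynomial of degree $\nu$ and satisfies

$$
\|u-\widetilde P\widetilde u_c\|_A\le \eta_w\|D^{-1/2}Au\|+2\eta_w\Big(\frac{\eta_w-1}{\eta_w+1}\Big)^{\nu}\|u\|_A , \tag{1.1}
$$

where $D$ is a diagonal scaling and $\eta_w$ is the WAP constant. Because of the last term, (1.1) yields the SAP only when $\nu$ grows like the logarithm of the condition number. The experiments in [11] also show that the resulting fill is much harder to control on networks than on meshes.

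It is natural to ask whether the last term in (1.1) is a defect of one construction or the price of locality itself. Exponential tails in one basis do not decide this. A space may have a better basis, and a slightly larger space may have a much better one. For elliptic equations, the super-localization of Hauck and Peterseim [10] seeks faster than exponential decay by such a change of basis; see [9] for recent work on the underlying conjecture. In the other direction, Ye [19] gives a lower bound for multiscale constructions that read the coefficient only on patches of fixed size. We know of no published lower bound for graph Laplacians that allows both a larger coarse space and globally computed entries.

We show that the answer depends on the graph. If the graph has small separators, substructuring removes the perturbation term at bounded radius (Theorem 3.2). Our main contribution is a lower bound on expanders (Theorem 5.1). We construct M-matrices of bounded degree for which piecewise constants have the WAP, and for which every prolongation of radius $r$ incurs a perturbation of at least $c\exp(-Cr/\eta_w)$ once the contrast is high enough. The prolongation may have $m$ times as many columns as the original one, for any fixed $m$, and the constants depend on $m$. A smoothed aggregation prolongation attains this decay rate on every graph, up to the constant in the exponent (Theorem 3.1).

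The lower bound has two limitations. It concerns the support radius, and not the number of nonzeros. It also needs girth exponential in $r/\eta_w$, so the examples are very large. It therefore shows that estimates independent of the matrix size, such as (1.1), cannot be improved beyond geometric decay.

The proof uses several known ideas. The recursion (4.2) is Gaussian belief propagation [18]. The vertex-minus-edge count in Lemma 4.3 is modeled on Euler characteristics of sheaves on graphs [8] and on Bowen's $f$-invariant [4]. Comparing a finite graph with its covering tree is the theme of Lück's approximation theorem [14]; Lemma 4.2 is a comparison of this kind that is uniform in the matrix entries. The edge variables in Section 4.3 are the usual nonbacktracking variables (cf. [3]).

Section 2 fixes the notation, and Section 3 gives the two constructions. Section 4 proves that harmonic vectors on an expander resist local approximation. Section 5 turns this into the lower bound for AMG coarse spaces, and Section 6 lists what remains open.

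## 2. Weak and strong approximation with local prolongations

In this section, we recall the setting of [11] and define the estimates to be compared.

### 2.1. The weak approximation property

Let $A$ be SPD and let $D$ be diagonal with $A\preceq D$. We write $\|\cdot\|$ for the Euclidean norm and set $\kappa=1/\lambda_{\min}(D^{-1}A)$. The indices are partitioned into aggregates. The prolongation $P$ is block diagonal with respect to this partition and has $n_c$ independent columns, at least one for each aggregate. With $\pi_D=P(P^TDP)^{-1}P^TD$, the WAP reads

$$
\|(I-\pi_D)u\|_D\le\eta_w\|u\|_A\quad\text{for all }u. \tag{2.1}
$$

We always take $\eta_w\ge1$.

### 2.2. Support radius and energy estimates

Distances are measured in the graph of $A$. A prolongation has *radius $r$* if each of its columns is supported in a ball of radius $r$. We denote the radius of $P$ by $r_0$.

For a prolongation $\widehat P$, we consider estimates of the form

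$$
\min_c\|u-\widehat Pc\|_A\le\eta\,\|D^{-1/2}Au\|+\delta\,\|u\|_A\quad\text{for all }u. \tag{2.2}
$$

The minimum is attained by the Galerkin solution. We call $\delta$ the *perturbation*, and we call the case $\delta=0$ the *SAP with constant $\eta$*. Up to normalization, it is the usual SAP for $D^{-1/2}AD^{-1/2}$. Since $\|u\|_A\le\sqrt\kappa\,\|D^{-1/2}Au\|$, estimate (2.2) implies the SAP with constant $\eta+\delta\sqrt\kappa$.

## 3. Local coarse spaces exhibiting approximation in energy norm

This section gives the upper bounds. The first holds on every graph, and the second needs small separators.

### 3.1. Polynomial smoothing

In [11], each unit of polynomial degree can enlarge a support by a whole layer of aggregates. To obtain the right dependence on $\eta_w$, we smooth $P$ by a polynomial in $D^{-1}A$, as in smoothed aggregation [5, 17].

**Theorem 3.1.** *Assume (2.1). For each integer $j\ge1$ there is a polynomial $p$ such that $\widehat P=p(D^{-1}A)P$ has radius at most $r_0+16\eta_wj$ and satisfies (2.2) with $\eta=9\eta_w$ and $\delta=4^{-j}\eta_w$. In particular, $\widehat P$ has the SAP with constant $10\eta_w$ once $4^j\ge\sqrt\kappa$.*

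*Proof.* Let $M=\lceil8\eta_w\rceil$ and $t=\sin^2\theta$. The Fejér kernel

$$
y(t)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^2=1-\frac2{M^2}\sum_{a,b=1}^M\sin^2\big((a-b)\theta\big)
$$

is a polynomial of degree $M-1$ in $t$. On $(0,1]$ it satisfies $0\le y\le\min\{1,1/(M^2t)\}$ and $1-y\le M^2t/3$.

We amplify $y$ by a majority vote. Let $p(t)$ be the probability of at least $j$ successes in $2j-1$ independent trials with success probability $y(t)$. Then $\deg p\le16\eta_wj$ and $p\le4^{j-1}y^j$. Markov's inequality gives $1-p\le2(1-y)$. Hence

$$
(1-p(t))^2\le M^2t\ \text{ on }[0,1],\qquad 0\le p(t)\le4^{-j-1}\ \text{ on }[1/(4\eta_w^2),1]. \tag{3.1}
$$

Let $E$ be the spectral projection of $D^{-1}A$ for the interval $[0,1/(4\eta_w^2)]$. It is both $A$-orthogonal and $D$-orthogonal. By (2.1),

$$
\|E(I-\pi_D)w\|_A\le(2\eta_w)^{-1}\|(I-\pi_D)w\|_D\le\tfrac12\|w\|_A .
$$

Thus $w-E(I-\pi_D)w=Eu$ has a solution $w\in\operatorname{Range}(E)$ with $\|w\|_A\le2\|u\|_A$. This solution satisfies $E(u-\pi_Dw)=0$. Writing $p$ for $p(D^{-1}A)$, we obtain

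$$
u-p\,\pi_Dw=(I-p)u+p\,(I-E)\big(u+(I-\pi_D)w\big).
$$

By (3.1) and (2.1), the two terms have $A$-norms at most $M\|D^{-1/2}Au\|$ and $4^{-j-1}(1+2\eta_w)\|u\|_A$. Since $p\,\pi_Dw\in\operatorname{Range}(\widehat P)$, the result follows. ∎

### 3.2. Removing the perturbation term by substructuring

Group the aggregates into disjoint *clusters*, and let $\Gamma$ be the set of vertices that have a neighbor in another cluster. The next result combines static condensation (cf. [16]) with the energy estimate of [11].

**Theorem 3.2.** *Assume (2.1). There is a prolongation with at most $n_c+|\Gamma|$ orthonormal columns, each supported in one cluster, that has the SAP with constant $\eta_w$.*

*Proof.* Let $W$ consist of the vectors in $\operatorname{Range}(I-\pi_D)$ that vanish on $\Gamma$. Its codimension is at most $n_c+|\Gamma|$. Since $\pi_D$ is block diagonal, $W$ is a direct sum of spaces $W_T$, each supported in one cluster $T$. Vectors in $W_T$ vanish on $\Gamma$, so $AW_T$ is also supported in $T$. Therefore $(AW)^\perp$ has an orthonormal basis of vectors supported in single clusters.

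The Galerkin error $e$ for the coarse space $(AW)^\perp$ lies in $W$. Using (2.1),

$$
\|e\|_A^2=e^TAu\le\|e\|_D\|D^{-1/2}Au\|\le\eta_w\|e\|_A\|D^{-1/2}Au\|. \qquad ∎
$$

### 3.3. Examples: meshes and graphs with an excluded minor

Fix $0<\varepsilon<1$. On a quasi-uniform mesh of size $h$ in the unit cube of $\mathbb R^d$, suppose that the aggregates have diameter at most $H$. Group them by cubes of side $\overline H$. Then $|\Gamma|\le CnH/\overline H$ and $n_c\ge cn(h/H)^d$, where $n$ is the number of vertices. Thus $|\Gamma|\le\varepsilon n_c$ for a ratio $\overline H/H$ of order $\varepsilon^{-1}(H/h)^d$.

Next suppose that the graph has bounded degree and excludes a fixed minor, and that the aggregates are connected and of bounded size. The graph of aggregates excludes the same minor. By [2, 12], deleting a fraction $\varepsilon'$ of its vertices leaves components of size $O(\varepsilon'^{-2})$. Take these components and the deleted aggregates as clusters. Then $|\Gamma|\le C\varepsilon'n_c$.

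In both cases, $(1+\varepsilon)n_c$ columns give the SAP at a radius independent of $n$ and of the entries of $A$.

## 4. Local approximation of harmonic vectors on expanders

In this section, we prove the estimate behind our main result. Let $G$ be a connected bipartite $6$-regular graph with $n$ vertices and girth $g$. Assume that its adjacency eigenvalues other than $\pm6$ have modulus at most $2\sqrt5$. Lubotzky, Phillips and Sarnak [13] constructed such graphs with $n=q(q^2-1)$ and $g\ge4\log_5q-1$ for every prime $q\equiv13\pmod{20}$.

Let $L$ be the graph Laplacian, so that $\|L\|\le12$. For a vertex set $\mathcal C$, define

$$
\mathcal K=\{u:\ (Lu)_v=0\text{ for all }v\notin\mathcal C\}.
$$

This is the range of the ideal interpolation from $\mathcal C$. Let $\widehat P\in\mathbb R^{n\times k}$ have radius $r$, with column $j$ supported in the ball of radius $r$ about a vertex $z_j$. Throughout the section we assume

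$$
|\mathcal C|\le10^{-7}n,\qquad k\le10^{-7}n,\qquad g>2r+3. \tag{4.1}
$$

In particular, every ball of radius $r+1$ induces a tree. We have not optimized the numerical constants.

The idea is as follows. If $\operatorname{Range}(\widehat P)$ nearly contains $\mathcal K$, then many edges carry a nonzero, nearly harmonic local combination of columns. We require the coefficients of these combinations to vanish on larger and larger balls. Each enlargement costs only $O(k+|\mathcal C|)$ edges, up to a small error, and expansion replaces the lost edges. After $r+1$ enlargements no coefficient is left, which is a contradiction.

### 4.1. Schur complements on the covering tree

For a vertex $v$ and an edge $e=vw$, set

$$
I_v=\{j:\operatorname{dist}(z_j,v)\le r+1\},\qquad I_e=I_v\cap I_w .
$$

Consider the linear functionals $\hat u_v(c)=(\widehat Pc)_v$ and $\psi_v(c)=(L\widehat Pc)_v$. Both $\hat u_v$ and $\hat u_w$ depend only on the entries of $c$ in $I_e$, and $\psi_v$ depends only on those in $I_v$. We identify forms with their matrices and functionals with their coefficient vectors. A form is applied to a longer vector by restricting that vector.

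Given $\beta,t>0$, define positive definite forms on $\mathbb R^{I_v}$ by

$$
Q_v(\zeta)=\hat u_v(\zeta)^2+\beta\,\mathbf 1_{v\notin\mathcal C}\,\psi_v(\zeta)^2+t\|\zeta\|^2,
$$

and let $Q(c)=\sum_vQ_v(c)$. The parameter $t$ only ensures definiteness, and no bound below depends on it.

**Lemma 4.1.** *There are positive definite forms $J_{wv}$ on $\mathbb R^{I_{vw}}$, one for each directed edge $(w,v)$, such that*

$$
J_{wv}(\xi)=\min\Big\{Q_w(\zeta)+\sum_{x\sim w,\ x\ne v}J_{xw}(\zeta):\ \zeta\in\mathbb R^{I_w},\ \zeta|_{I_{vw}}=\xi\Big\}. \tag{4.2}
$$

*Proof.* Iterate (4.2) starting from $J=0$. The right-hand side is monotone in $J$, so the iterates increase.

To bound them, choose the extension by zero in every minimization. Each iterate of $J_{wv}(\xi)$ is then at most the sum of $Q_{x_s}(\xi^{(s)})$ over all nonbacktracking walks $v,x_1=w,x_2,\dots,x_s$. Here $\xi^{(s)}$ retains the entries of $\xi$ in $I_v\cap I_{x_1}\cap\dots\cap I_{x_s}$. This set is empty for $s>2r+2$, since a nonbacktracking walk in a tree of radius $r+1$ has at most $2r+2$ edges.

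The iterates therefore converge. The limit solves (4.2), because Schur complements of positive definite matrices are continuous. Finally, $J_{wv}\succeq tI$. ∎

Define

$$
S_v=Q_v+\sum_{w\sim v}J_{wv},\qquad S_e=J_{vw}+J_{wv},\qquad \sigma_v=\hat u_v^TS_v^{-1}\hat u_v .
$$

By (4.2), whenever $v$ is an endpoint of $e$,

$$
S_e(\xi)=\min\{S_v(\zeta):\zeta|_{I_e}=\xi\},\qquad\text{equivalently}\qquad S_v^{-1}|_{I_e\times I_e}=S_e^{-1}. \tag{4.3}
$$

These matrices can be viewed as Schur complements of $Q$ after it has been lifted to the covering tree of $G$. The number $\sigma_v$ measures how large $\hat u_v$ can be there at unit cost.

### 4.2. Comparison with the finite graph

We next show that if the $\sigma_v$ are small on a set of vertices, then $\widehat Pc$ is small on that set for most directions $c$. The estimate does not involve the conditioning of $\widehat P$.

**Lemma 4.2.** *Let $X$ be a vertex set and let $h>0$. Let $R\ge1$ be an integer with $R\ge32k5^r/h$ and $g>2R+1$. Then, on a subspace of $\mathbb R^k$ of codimension at most $4h$,*

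$$
\sum_{v\in X}\hat u_v(c)^2\le\frac4h\Big(\sum_{v\in X}\sigma_v\Big)Q(c).
$$

*Proof.* Introduce the vectors $\mathbf q(c)=(Q_x^{1/2}c)_x$ and $\mathbf j(c)=(J_{yx}^{1/2}c)_{(y,x)}$, whose blocks are indexed by vertices and by directed edges. Note that $\|\mathbf q(c)\|^2=Q(c)$.

Fix $v$ and a functional $f$ on $\mathbb R^{I_v}$. Root the ball of radius $R$ at $v$, and let $\bar y$ denote the parent of $y$. Put $\zeta_v=S_v^{-1}f$. Recursively, let $\zeta_y$ be the minimizer in (4.2) for $J_{y\bar y}(\zeta_{\bar y})$. In bilinear notation, the optimality condition for $\zeta_y$ gives

$$
J_{y\bar y}(\zeta_{\bar y},c)=Q_y(\zeta_y,c)+\sum_{x\sim y,\ x\ne\bar y}J_{xy}(\zeta_y,c)\quad\text{for all }c.
$$

Starting from $f(c)=S_v(\zeta_v,c)$, we obtain, for $1\le d\le R$,

$$
f(c)=\sum_{\operatorname{dist}(x,v)<d}Q_x(\zeta_x,c)+\sum_{\operatorname{dist}(y,v)=d}J_{y\bar y}(\zeta_{\bar y},c).
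$$

In the same way, (4.2) gives

$$
f^TS_v^{-1}f=\sum_{\operatorname{dist}(x,v)<d}Q_x(\zeta_x)+\sum_{\operatorname{dist}(y,v)=d}J_{y\bar y}(\zeta_{\bar y}).
$$

Average the first identity over $d$. Each vertex receives a weight in $[0,1]$, and each directed edge occurs for at most one $d$. The second identity then yields

$$
f(c)=a_f^T\mathbf q(c)+b_f^T\mathbf j(c),\qquad \|a_f\|^2\le f^TS_v^{-1}f,\qquad \|b_f\|^2\le R^{-1}f^TS_v^{-1}f. \tag{4.4}
$$

Apply (4.4) to each $\hat u_v$ with $v\in X$, and also to each component of $\mathbf j$. Set $\sigma=\sum_{v\in X}\sigma_v$ and

$$
N=\sum_{(y,x)}\operatorname{tr}(J_{yx}S_{xy}^{-1})=\sum_e|I_e|\le8k5^r .
$$

The last bound counts the edges of a ball of radius $r+1$. Using (4.3), we find matrices $F_1,\dots,F_4$ such that

$$
(\widehat Pc)|_X=F_1\mathbf q+F_2\mathbf j,\qquad \mathbf j=F_3\mathbf q+F_4\mathbf j,
$$

with squared Frobenius norms at most $\sigma$, $\sigma/R$, $N$ and $N/R$, respectively.

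By the singular value decomposition, any matrix $F$ satisfies $\|Fx\|^2\le h^{-1}\|F\|_F^2\|x\|^2$ on a subspace of codimension at most $h$. Impose the four corresponding sets of linear conditions on $c$. Since $R\ge4N/h$,

$$
\|\mathbf j\|\le\sqrt{N/h}\,\|\mathbf q\|+\tfrac12\|\mathbf j\|,\qquad\text{so}\qquad\|\mathbf j\|\le\sqrt R\,\|\mathbf q\| .
$$

It follows that $\|(\widehat Pc)|_X\|\le2\sqrt{\sigma/h}\,\|\mathbf q\|$. ∎

### 4.3. The cost of setting coefficients to zero

For a directed edge $(w,v)$ with *head* $v$, define $\phi_{wv}=\hat u_w-\hat u_v/5$. Since $\psi_v=6\hat u_v-\sum_{x\sim v}\hat u_x$, we have

$$
5\phi_{vw}=\sum_{x\sim v,\ x\ne w}\phi_{xv}+\psi_v . \tag{4.5}
$$

For $e=vw$, introduce the forms

$$
B_v=\sum_{x\sim v}\phi_{xv}^2+\psi_v^2,\qquad B_e=\phi_{wv}^2+\phi_{vw}^2,\qquad T_{wv}=B_v-\phi_{wv}^2 .
$$

The Cauchy–Schwarz inequality in (4.5) gives $\phi_{vw}^2\le\frac6{25}T_{wv}$. Hence

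$$
B_v-B_e\ge\tfrac34T_{wv}. \tag{4.6}
$$

Denote the two sides of $G$, in either order, by $\mathcal V_0$ and $\mathcal V_1$, with indices read modulo $2$. For $0\le i\le r+1$, let

$$
Z_v^i=\begin{cases}\{j:\operatorname{dist}(z_j,v)\le i\},&v\in\mathcal V_i,\\ \{j:\operatorname{dist}(z_j,v)\le i-1\},&v\notin\mathcal V_i,\end{cases}\qquad Z_e^i=Z_v^i\cap Z_w^i .
$$

Then $Z_e^0=\emptyset$. Moreover, if $i\le r$ and $v\in\mathcal V_i$ is an endpoint of $e$, then $Z_e^{i+1}=Z_v^i$.

Fix $i$ and $s>0$. For a vertex or an edge $\alpha$, let $\Sigma_\alpha$ be the inverse of the principal submatrix of $s^{-1}S_\alpha+B_\alpha$ on $I_\alpha\setminus Z_\alpha^i$, extended by zero. Thus

$$
p_\alpha(f):=f^T\Sigma_\alpha f=\max\big\{2f(\zeta)-s^{-1}S_\alpha(\zeta)-B_\alpha(\zeta):\ \zeta\in\mathbb R^{I_\alpha},\ \zeta|_{Z_\alpha^i}=0\big\}. \tag{4.7}
$$

We call $p_e(\phi_{wv})-p_v(\phi_{wv})$ the *loss* of the directed edge $(w,v)$.

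**Lemma 4.3.** *Every loss is nonnegative, and the sum of all losses is at most $k+|\mathcal C|+ns/\beta$.*

*Proof.* A vector that is admissible in (4.7) at $v$ restricts to an admissible vector at each incident edge $e$. By (4.3) and (4.6), restriction does not increase $s^{-1}S+B$. Therefore $\Sigma_v|_{I_e\times I_e}\preceq\Sigma_e$, which proves the first claim.

Put $\Delta_\alpha=S_\alpha^{-1}-s^{-1}\Sigma_\alpha$. By (4.7) we have $\Delta_\alpha\succeq0$, and by (4.3) we have $\Delta_v|_{I_e\times I_e}\succeq\Delta_e$. Dropping $Q_v$ from $S_v$ gives

$$
\sum_v\operatorname{tr}(S_v\Delta_v)\ge\sum_v\sum_{w\sim v}\operatorname{tr}(J_{wv}\Delta_{vw})=\sum_e\operatorname{tr}(S_e\Delta_e). \tag{4.8}
$$

Since $\operatorname{tr}((s^{-1}S_\alpha+B_\alpha)\Sigma_\alpha)=|I_\alpha|-|Z_\alpha^i|$, we have

$$
\operatorname{tr}(S_\alpha\Delta_\alpha)=|Z_\alpha^i|+\operatorname{tr}(B_\alpha\Sigma_\alpha).
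$$

Substituting this into (4.8) and expanding $B_\alpha$, we obtain

$$
\sum_{(w,v)}\big(p_{vw}(\phi_{wv})-p_v(\phi_{wv})\big)\le\sum_v|Z_v^i|-\sum_e|Z_e^i|+\sum_vp_v(\psi_v).
$$

For fixed $j$, the vertices with $j\in Z_v^i$ form a ball about $z_j$. Its radius is $i$ if $z_j\in\mathcal V_0$ and $i-1$ otherwise. The edges with $j\in Z_e^i$ are the edges of that ball. The ball is a tree or is empty, so $\sum_v|Z_v^i|-\sum_e|Z_e^i|\le k$.

Finally, (4.7) gives $p_v(\psi_v)\le1$ for every $v$, and $p_v(\psi_v)\le s/\beta$ for $v\notin\mathcal C$. ∎

### 4.4. Propagation along nonbacktracking walks

We now show that expansion makes up for these losses.

**Lemma 4.4.** *If $\sigma_v\ge\gamma>0$ for at least $n/2$ vertices, then $\beta\gamma<2\cdot10^{2r+9}$.*

*Proof.* Suppose otherwise, and set $s_i=2\cdot100^i/\gamma$. Then $s_i/\beta\le10^{-7}$ for $i\le r+1$. At stage $i$, we use (4.7) with $s=s_i$.

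Call a directed edge $(w,v)$, with $e=vw$, *$i$-active* if $v\in\mathcal V_i$ and some $\xi\in\mathbb R^{I_e}$ satisfies

$$
\xi|_{Z_e^i}=0,\qquad\phi_{wv}(\xi)=1,\qquad|\phi_{vw}(\xi)|\le1,\qquad S_e(\xi)\le s_i . \tag{4.9}
$$

Testing (4.7) with $\xi/3$ shows that such an edge has $p_e(\phi_{wv})\ge1/3$.

Let $X_i$ be the set of heads of $i$-active edges. Let $Y_i$ be the set of heads of those whose loss is at most $10^{-3}$. By Lemma 4.3 and (4.1),

$$
|Y_i|\ge|X_i|-3\cdot10^{-4}n . \tag{4.10}
$$

We claim that $|X_i|\ge n/100$ for $0\le i\le r+1$.

*The initial stage.* At least $3n/2$ edges $e=vw$ have an endpoint $v$ with $\sigma_v\ge\gamma$. By (4.3), each has a vector $\xi$ with $\hat u_v(\xi)=1$ and $S_e(\xi)\le1/\gamma$. Since $\hat u_v=\frac{25}{24}(\phi_{vw}+\frac15\phi_{wv})$, the larger of $|\phi_{vw}(\xi)|$ and $|\phi_{wv}(\xi)|$ is at least $4/5$. After rescaling $\xi$, one orientation of $e$ satisfies (4.9) with $i=0$. At least $3n/4$ of these orientations point into the same side, which we name $\mathcal V_0$. Thus $|X_0|\ge n/8$.

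*One active edge produces five.* Let $i\le r$, and let $(w,v)$ be $i$-active with loss at most $10^{-3}$. Set $p=p_v(\phi_{wv})\ge\frac13-10^{-3}$. The maximizer $\zeta=\Sigma_v\phi_{wv}$ in (4.7) satisfies

$$
\phi_{wv}(\zeta)=p,\qquad s_i^{-1}S_v(\zeta)+B_v(\zeta)=p .
$$

Hence $S_v(\zeta)\le s_i(p-p^2)\le s_i/4$. Using the restriction of $\zeta$ in (4.7) at $e$, together with (4.3) and (4.6), gives

$$
p_e(\phi_{wv})\ge p+\tfrac34T_{wv}(\zeta),\qquad\text{so}\qquad T_{wv}(\zeta)\le1/750 .
$$

For any neighbor $x\ne w$ of $v$, identity (4.5) and the Cauchy–Schwarz inequality now yield

$$
\phi_{vx}(\zeta)\ge\tfrac15\Big(p-\sqrt{5/750}\Big)\ge\tfrac1{20},\qquad|\phi_{xv}(\zeta)|\le\sqrt{1/750}\le\tfrac1{20}.
$$

Let $\xi'=\zeta|_{I_{vx}}/\phi_{vx}(\zeta)$. It vanishes on $Z_{vx}^{i+1}=Z_v^i$, and $S_{vx}(\xi')\le400\,s_i/4=s_{i+1}$. Therefore $(v,x)$ is $(i+1)$-active.

*Expansion.* We have found at least $5|Y_i|$ edges between $Y_i$ and $X_{i+1}$. The expander mixing lemma [1], in its bipartite form, gives

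$$
5|Y_i|\le\frac{12}n|Y_i||X_{i+1}|+2\sqrt{5|Y_i||X_{i+1}|}.
$$

Assume $|X_i|\ge n/100$, so that $|Y_i|\ge0.009n$ by (4.10). If $|X_{i+1}|<n/100$, the last inequality implies $|X_{i+1}|\ge(4.88^2/20)|Y_i|>n/100$, which is impossible. This proves the claim.

At stage $r+1$, every $v\in\mathcal V_{r+1}$ has $Z_v^{r+1}=I_v$, and hence $p_v=0$. Every active edge then has loss at least $1/3$, so $Y_{r+1}$ is empty. This contradicts the claim and (4.10). ∎

### 4.5. The approximation lower bound

Combining Lemmas 4.2 and 4.4, we arrive at the main result of this section.

**Theorem 4.5.** *Suppose that $|\mathcal C|\le10^{-7}n$ and that all diagonal entries of the orthogonal projection onto $\mathcal K$ are at least $\mu\in(0,1]$. Let $g\ge5^{r+1}/\mu$. Then, for every $\widehat P$ of radius $r$ with at most $10^{-7}n$ columns, there is $u\in\mathcal K$ such that*

$$
\min_c\|u-\widehat Pc\|>\mu\,10^{-r-8}\,\|u\| .
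$$

*Proof.* Suppose that no such $u$ exists. Set $\epsilon=\mu10^{-r-8}$, $\beta=(12\epsilon)^{-2}$ and $\gamma=\mu^2/4000$. Choose a linear map $u\mapsto c(u)$ on $\mathcal K$ such that $\widehat Pc(u)$ is the orthogonal projection of $u$ onto $\operatorname{Range}(\widehat P)$. Then

$$
\|\widehat Pc(u)\|\le\|u\|,\qquad\sum_{v\notin\mathcal C}\psi_v(c(u))^2\le(12\epsilon)^2\|u\|^2 .
$$

For $t$ small enough, it follows that $Q(c(u))\le3\|u\|^2$ on $\mathcal K$.

Since $\beta\gamma>2\cdot10^{2r+9}$, Lemma 4.4 shows that $X=\{v:\sigma_v<\gamma\}$ has more than $n/2$ elements. Apply Lemma 4.2 with $h=\mu n/16$ and $R=\lceil5^r/\mu\rceil$. On a subspace $\mathcal K'\subset\mathcal K$ of codimension at most $\mu n/4$, we obtain

$$
\|(\widehat Pc(u))|_X\|^2\le\frac{12\gamma n}h\|u\|^2=0.048\,\mu\|u\|^2 . \tag{4.11}
$$

The form $\|u|_X\|^2$ on $\mathcal K$ has eigenvalues in $[0,1]$ and trace at least $\mu n/2$. Its trace on $\mathcal K'$ is therefore at least $\mu n/4$. Hence some unit vector $u\in\mathcal K'$ has $\|u|_X\|^2\ge\mu/4$. For this vector,

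$$
\|(\widehat Pc(u))|_X\|^2\ge(\sqrt\mu/2-\epsilon)^2\ge\mu/16,
$$

contradicting (4.11). ∎

## 5. The perturbation term for graph Laplacians with high contrast weights

In this section, we construct matrices for which piecewise constants have the WAP, while (2.2) forces the coarse space to approximate $\mathcal K$.

### 5.1. The coarse points

Given $m\ge1$, choose an even integer $\rho$ with $5^{\rho/2}\ge10^7m$, and let $G$ be as in Section 4 with $g>\rho+1$. Let $\mathcal C$ be a maximal set of vertices whose pairwise distances exceed $\rho$. The balls of radius $\rho/2$ about these vertices are disjoint, so

$$
m|\mathcal C|\le10^{-7}n. \tag{5.1}
$$

By maximality, a breadth-first search from $\mathcal C$ partitions $G$ into rooted trees of depth at most $\rho$. Each tree has at most $7^\rho$ vertices.

Let $A_0=L+I_{\mathcal C}$, where $I_{\mathcal C}$ is the diagonal indicator of $\mathcal C$. The Cauchy–Schwarz inequality along the paths to the roots gives

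$$
\lambda_0I\preceq A_0\preceq13I,\qquad\lambda_0=\frac1{(\rho+1)7^\rho}. \tag{5.2}
$$

Given a vertex $v$, let $x$ be its root. Let $u\in\mathcal K$ equal $1$ at $x$ and $0$ on the rest of $\mathcal C$. By the maximum principle $u\ge0$, and the mean value property along the path gives $u_v\ge6^{-\rho}$. Since $u$ minimizes energy for its values on $\mathcal C$, we also have $\lambda_0\|u\|^2\le u^TA_0u\le(A_0)_{xx}=7$. The $v$th diagonal entry of the projection onto $\mathcal K$ is at least $u_v^2/\|u\|^2$. Thus Theorem 4.5 applies with

$$
\mu=\lambda_036^{-\rho}/7,
$$

which depends only on $m$.

### 5.2. The matrices and their aggregates

Fix an integer $\ell\ge1$ and a contrast $\Lambda\ge\ell^2$. Replace each edge of $G$ by a path of $\ell$ edges, each of weight $\ell$. Attach to each $x\in\mathcal C$ a new vertex $x'$ by an edge of weight $\Lambda$. Let $A$ be the Laplacian of this weighted graph plus $I_{\mathcal C}$, and let $D=2\operatorname{diag}(A)$. Then $A$ is a diagonally dominant SPD M-matrix, $A\preceq D$, and its graph has maximum degree $7$.

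The aggregate of $x\in\mathcal C$ contains its tree and $x'$. The interior vertices of each subdivided edge join the aggregate of one of its endpoints. Let $P$ be piecewise constant on these aggregates. Then $n_c=|\mathcal C|$ and $r_0\le(\rho+1)\ell$.

Let $\mathcal E_x(u)$ be the energy of the edges inside the aggregate of $x$. This aggregate has at most $6\ell7^\rho$ vertices other than $x'$. Each vertex $z\ne x,x'$ in it satisfies $D_{zz}\le12\ell$ and $(u_z-u_x)^2\le(\rho+1)\mathcal E_x(u)$. Since $D_{x'x'}=2\Lambda$, summing over the aggregate gives

$$
\sum_zD_{zz}(u_z-u_x)^2\le\big(72(\rho+1)7^\rho\ell^2+2\big)\mathcal E_x(u).
$$

This proves the WAP. Moreover, the sum of $D_{zz}$ over an aggregate is at most $72\cdot7^\rho\ell^2+4\Lambda+2$, and $\sum_{x\in\mathcal C}u_x^2\le\|u\|_A^2$. The triangle inequality then bounds $\|u\|_D$ in terms of $\|u\|_A$. Altogether, for a constant $C_m\ge2$ depending only on $m$,

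$$
\eta_w\le C_m\ell,\qquad r_0\le C_m\ell,\qquad\kappa\le C_m\Lambda . \tag{5.3}
$$

### 5.3. The energy lower bound

We can now state our main result, enlarging $C_m$ if necessary.

**Theorem 5.1.** *Let $m\ge1$, let $\ell\ge1$ and $r\ge0$ be integers, and let $\Lambda\ge\ell^2$. Construct $A$, $D$ and $P$ as above from a graph $G$ of girth at least $C_m5^{r/\ell}$. If a prolongation of radius $r$ with at most $mn_c$ columns satisfies (2.2), then*

$$
\delta+\frac{\eta}{\sqrt\Lambda}\ge C_m^{-1}\,10^{-r/\ell}.
$$

*Proof.* Retain only the rows of the prolongation indexed by vertices of $G$. The resulting matrix $\widehat P_0$ has radius $r'=\lfloor r/\ell\rfloor+1$ in $G$. By (5.1), it has at most $10^{-7}n$ columns.

Extend $u\in\mathcal K$ to a vector $u^*$ that is linear along the subdivided edges and has $u^*_{x'}=u_x$. Then $Au^*$ equals $A_0u$ on $\mathcal C$ and vanishes elsewhere. Since $D_{xx}\ge\Lambda$ on $\mathcal C$, (5.2) gives

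$$
\|D^{-1/2}Au^*\|\le13\Lambda^{-1/2}\|u\|,\qquad\|u^*\|_A=\|u\|_{A_0}\le\sqrt{13}\,\|u\| .
$$

Linear extension minimizes the energy on each path, so every vector $z$ satisfies $\|z\|_A^2\ge\|z|_G\|_{A_0}^2\ge\lambda_0\|z|_G\|^2$. Applying (2.2) to $u^*$, we find

$$
\min_c\|u-\widehat P_0c\|\le13\lambda_0^{-1/2}\big(\eta\Lambda^{-1/2}+\delta\big)\|u\|\quad\text{for all }u\in\mathcal K .
$$

Theorem 4.5 with radius $r'$ completes the proof. ∎

Letting $\Lambda\to\infty$ shows that the perturbation cannot be removed at any fixed radius, whatever fixed value of $\eta$ is allowed. For finite contrast, we obtain the order of the radius needed for the SAP.

**Corollary 5.2.** *Let $m\ge1$, let $\ell\ge1$ be an integer, and let $\eta\ge10C_m\ell$ and $\Lambda\ge(C_m\eta)^4$. Every triple $(A,D,P)$ satisfying (5.3) admits a prolongation with $n_c$ columns and radius $O(C_m\ell\log\Lambda)$ that has the SAP with constant $\eta$. For some such triples, every prolongation with at most $mn_c$ columns and the SAP with constant $\eta$ has radius at least $\frac14\ell\log_{10}\Lambda$.*

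*Proof.* The first statement follows from Theorem 3.1. For the second, apply Theorem 5.1 with the largest integer $r<\frac14\ell\log_{10}\Lambda$. The SAP at radius $r$ would give $\eta\Lambda^{-1/2}>C_m^{-1}\Lambda^{-1/4}$, contrary to the choice of $\Lambda$. ∎

**Remark 5.3 (compatible relaxation).** Theorem 4.5 also bears on the WAP itself. Let $\mathcal F$ be the complement of $\mathcal C$ in $G$, and let $L_{\mathcal F}$ consist of the corresponding rows of $L$. Take $A=L_{\mathcal F}^TL_{\mathcal F}+\tau I$ with $0<\tau\le1$, and $D=145I$. By (5.2), $A_{\mathcal F\mathcal F}\succeq\lambda_0^2I$. Thus compatible relaxation converges uniformly in $\tau$, and the ideal interpolation has a uniform WAP constant (cf. [7]).

On the other hand, $\|u\|_A^2=\tau\|u\|^2$ on $\mathcal K$, and radius $r$ in the graph of $A$ implies radius $2r$ in $G$. If $g\ge5^{2r+1}/\mu$, then every prolongation of radius $r$ with at most $10^{-7}n$ columns has WAP constant at least $\mu10^{-2r-7}\tau^{-1/2}$. Fast compatible relaxation therefore does not guarantee a uniformly good interpolation of bounded radius, even with $m$ times as many coarse variables.

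## 6. Conclusions

We have studied whether the perturbation term in the local energy estimate of [11] is necessary. For bounded aggregates on quasi-uniform meshes, and for bounded connected aggregates on bounded-degree graphs with an excluded minor, a slightly larger block diagonal prolongation removes it. On expanders of large girth it cannot be removed, and it cannot decay faster than geometrically, even when the number of coarse vectors is multiplied by a fixed factor. In the range of Corollary 5.2, the worst-case radius needed for the SAP has order $\eta_w\log\kappa$, and polynomial smoothing attains it.

Three questions remain open. First, our graphs have size doubly exponential in $r/\ell$, so they are beyond the reach of numerical tests. The exponential girth is used only in Lemma 4.2, and we do not know whether girth proportional to $r/\ell$ suffices. Second, we have not characterized the graphs that lie between our two cases. Third, the lower bound does not cover prolongations with few nonzeros placed arbitrarily far apart. Bounds of that kind are closely related to matrix rigidity [6].
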